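\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\HH}{\mathsf H}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\title{Training Neural Networks for Functionals of Stable Affine-Parametric Equations in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that trains a neural network for a scalar output of an equation with $N$ independent bounded inputs. The equation is affine in the inputs and uniformly well posed in a Hilbert space. It is linear or polynomial in the unknown, with nonlinear terms that are bounded on Hilbert tensor products. No decay of the inputs and no Barron condition is assumed, and the algorithm does not know the equation. From $\eps^{-C}\log(2N)$ bounded noisy values, taken at random correlated pairs of inputs, it computes a ReLU network of size $\eps^{-C}$ that has root mean square error at most $\eps$ with high probability. The expected number of arithmetic operations is $\eps^{-C}N\log(2N)$. The exponent $C$ is large, but depends only on the degree and the stability constant. The main tool is a Goldreich--Levin type theorem for products of operator-valued affine functions.
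\end{abstract}

\section{Introduction}

Neural networks are widely used as surrogates for partial differential equations (PDEs) that must be solved for many different data \cite{deeponet,fno}. A model problem is
\begin{equation}\label{PDE}
\begin{cases}-\nabla\cdot(a\nabla u)=g&\text{in }\Omega,\\ u=0&\text{on }\partial\Omega,\end{cases}
\qquad a=\bar a+\sum_{j=1}^Nb_j\Phi_j,\quad |b_j|\le1,
\end{equation}
with $N$ very large. One wants to learn a functional $F(b)=\lambda(u(b))$ from the results of a solver.

For functionals that are only known to be finitely differentiable, the size of standard networks must grow exponentially with a power of the inverse accuracy \cite{LS}. Yang and Xiang \cite{YX} avoided this curse of dimensionality by a Fourier analysis on the cube of coefficients $b$, in which all coordinates have the same weight. They proved that two-layer networks of width $m$ approximate every functional in their Barron spectral space with error $O(m^{-1/2})$. Three steps separate this theorem from a method for PDEs. The solution functional is assumed to be in the Barron space. The coordinates on which the network should depend are unknown. Finally, the network has to be computed from samples, and the analysis of the sampling is left open in \cite{YX}.

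Much of the theory for PDEs rests on decay of the inputs. Holomorphy and a summability condition on the $\Phi_j$ give algebraic rates for polynomials and networks \cite{CD,BCM,SZ}, and corresponding sample bounds \cite{ABDM,RWZ}; see the survey \cite{BFN}. Barron regularity of elliptic solution operators is proved in \cite{CGHL} for summable amplitudes. The constructions for semilinear equations in \cite{Sch} use the spatial smoothness of the data. A sample bound also does not control the cost of training. For instance, the procedure for unknown anisotropy in \cite[Section 6.7]{ABDM} has superpolynomial cost.

\underline{\bf Cost of polynomial methods without decay}.
Suppose we only know that $1\le a\le\Lambda$ in \eqref{PDE}. The $\Phi_j$ could be the indicator functions of any partition of $\Omega$. The Neumann series approximates $F$ within $\eps$ by a polynomial of degree $n=O(\log(1/\eps))$. Least squares in this space has $\binom{N+n}{n}$ unknowns. On the discrete cube, bounded polynomials of degree $n$ are close to sums of $\eps^{-O(n)}$ monomials, and can be learned from a number of samples logarithmic in $N$ \cite{EI}. The large coefficients can be found with chosen queries \cite{GL,KM}. The resulting bounds still contain the factor
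\begin{equation}\label{quasi}
\eps^{-O(n)}=\exp\big(O(\log^2(1/\eps))\big).
\end{equation}
For general well-posed linear equations, no method that returns a Legendre expansion or a two-layer network can improve on this order (Theorem \ref{lower}).

In this paper we obtain a polynomial bound for the whole procedure: samples, training time and network size. We replace the Fourier modes of \cite{YX} by \emph{chains}, which are products of $n$ operators, each affine in $b$. Solution functionals of the equations in Assumption \ref{A} are close to chains of logarithmic length (Theorem \ref{chain}). Our main result (Theorem \ref{main}) is that, under any product measure on the cube, one can compete with the best bounded chain using $2^{O(n)}\eps^{-O(1)}\log(2N)$ observations and $N$ times as many operations. In contrast to \eqref{quasi}, the exponent of $\eps$ does not depend on $n$. We know of no earlier polynomial bound on training in this generality, even for linear equations.

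The algorithm builds on several known ideas. Growing candidates one factor at a time, and pruning them by a quadratic statistic of paired samples, is the method of Goldreich and Levin and of Kushilevitz and Mansour \cite{GL,KM}. Correlated pairs also appear in \cite{Sobol,BMOS}. Successive spectral truncations are used for tensor trains \cite{Os} and for agnostic learning of matrix product states \cite{Bak}. In those settings each variable is read once, in a known order, whereas every factor of a chain reads all the variables. Polynomial features are built layer by layer in \cite{LSS}. Our outer iteration is the greedy method of \cite{Jones,Barron,LBW}. Products of this kind describe quantum query algorithms \cite{ABP}, for which the closest learning result we know has sample complexity $\eps^{-O(n)}\log N$ \cite{ADEP}. The new ingredient is a coupling (Lemma \ref{coupling}) that makes spectral pruning work when the factors share their variables.

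The contributions are as follows.

$\bullet$ We give an agnostic learning algorithm for chains under product measures. For equations satisfying Assumption \ref{A} it trains a network in polynomial time, with a number of solves logarithmic in $N$ (Theorems \ref{main} and \ref{pde}). Examples include \eqref{PDE}, a cubic elliptic equation in dimension at most three, and the periodic two-dimensional Navier--Stokes equations with large data.

$\bullet$ For the uniform measure, exact gradients remove $N$ from the number of solves (Theorem \ref{grad}). With noisy values alone, the factor $\log N$ is necessary. For some linear equations, neither two-layer networks nor statistical queries on single noisy samples achieve polynomial cost (Theorem \ref{lower}).

\section{Operator Chains and Solution Functionals}

Throughout, $U=[-1,1]^N$ and $\mu=\mu_1\otimes\cdots\otimes\mu_N$ is a product probability measure on $U$. We write $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$ for the norm and inner product of $L^2(\mu)$. The setting of \cite{YX}, truncated to $N$ coefficients and rescaled, is the uniform measure. All tensor products are Hilbert tensor products, and real spaces are complexified when needed.

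\begin{defi}[Chains]
A chain of length $n\ge1$ with values in a Hilbert space $H$ is a function
\[
f(b)=A_n(b)\cdots A_1(b)1,\qquad A_l(b)=A_{l0}+\sum_{j=1}^Nb_jA_{lj},
\]
where $A_{lj}:H_{l-1}\to H_l$ are bounded operators between complex Hilbert spaces, $H_0=\C$ and $H_n=H$. Let $\|f\|_{(n)}$ be the infimum of $\prod_l\sup_{b\in U}\|A_l(b)\|$ over all such representations. Set
\[
\cC_n(B):=\{\re f:\ f\text{ is a scalar chain with }\|f\|_{(n)}\le B\}.
\]
\end{defi}

The dimensions of the intermediate spaces are unrestricted.

\begin{lem}\label{calc}
Let $f,g$ be chains, $S$ a bounded operator, and $S(b)$ an affine family of bounded operators. Then
\begin{align*}
\|f+g\|_{(n)}&\le\|f\|_{(n)}+\|g\|_{(n)},&\|f\otimes g\|_{(n+m)}&\le\|f\|_{(n)}\|g\|_{(m)},\\
\|Sf\|_{(n)}&\le\|S\|\|f\|_{(n)},&\|S(\cdot)f\|_{(n+1)}&\le\sup_U\|S(b)\|\,\|f\|_{(n)}.
\end{align*}
In particular $\|f\|_{(n+1)}\le\|f\|_{(n)}$.
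\end{lem}

\begin{proof}
The second line is immediate. Write $f=\alpha A_n\cdots A_11$ and $g=\beta A'_m\cdots A'_11$ with $\alpha,\beta\ge0$ and factors that are contractions on $U$. Then
\[
f\otimes g=\alpha\beta(I\otimes A'_m)\cdots(I\otimes A'_1)A_n\cdots A_11.
\]
For the sum, let $m=n\ge2$; the case $n=1$ is trivial. Take the column $(\sqrt\alpha A_1,\sqrt\beta A_1')$ as first factor, the row $(\sqrt\alpha A_n,\sqrt\beta A_n')$ as last factor, and $A_l\oplus A_l'$ in between. The two outer factors have norm at most $\sqrt{\alpha+\beta}$.
\end{proof}

\begin{assump}[Uniform well-posedness]\label{A}
Let $V,W$ be real Hilbert spaces, $q\ge1$ an integer and $M\ge1$. Let
\[
\cN(b,u)=\sum_{l=0}^qE_l(b)\,u^{\otimes l},
\]
where $E_l(b):V^{\otimes l}\to W$ is affine in $b$ and $\|E_l(b)\|\le M$ on $U$. There is a continuous map $u:U\to V$ such that, for all $b\in U$,
\[
\cN(b,u(b))=0,\qquad\|u(b)\|\le M,\qquad\|D_u\cN(b,u(b))^{-1}\|_{W\to V}\le M.
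\]
The functional is $F(b)=\lambda(u(b))$, where $\lambda\in V^*$ and $\|\lambda\|\le1/M$.
\end{assump}

The last condition is a normalization that gives $|F|\le1$. For $q=1$ the assumption is just uniform boundedness and invertibility. PDE examples are given in Section \ref{apps}.

\begin{thm}\label{chain}
Under Assumption \ref{A} there are $C_0\ge1$ and $\rho\in(0,1)$, depending only on $M$ and $q$, such that for every $n\ge1$ some $f\in\cC_n(C_0^n)$ satisfies $\sup_U|F-f|\le C_0\rho^n$.
\end{thm}

\begin{proof}
We first continue $F$ along rays, by the usual implicit function argument (cf.\ \cite{CD}). Fix $b\in U$ and $t_0\in[-1,1]$. The linear part $(E_l(b)-E_l(-b))/2$ of $E_l$ has norm at most $M$. Expand $\cN(tb,u(t_0b)+y)=0$ in $y$ and invert the linearization at $t_0$. The equation becomes
\begin{equation}\label{fix}
y=\sum_{l=2}^qS_l\,y^{\otimes l}+(t-t_0)\sum_{l=0}^qS_l'(b)\,y^{\otimes l},
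\end{equation}
where all operators have norm at most some $K=K(M,q)\ge1$. When $t_0=0$, the $S_l$ do not depend on $b$ and the $S_l'(b)$ are linear in $b$.

Let $\theta=1/(8K)$. For complex $t,y$ with $|t-t_0|\le\theta^2$ and $\|y\|\le\theta$, the right side of \eqref{fix} has norm at most $4K\theta^2=\theta/2$. Its Lipschitz constant in $y$ is at most $K(3\theta+2\theta^2)<1/2$. So there is a unique fixed point in this ball, it has norm at most $\theta/2$, and it is holomorphic in $t$. By continuity of $u$, it equals $u(tb)-u(t_0b)$ for those $t$ that lie in $[-1,1]$. By the identity theorem the local extensions agree on overlaps. Hence $t\mapsto F(tb)$ extends holomorphically, with modulus at most $2$, to
\[
O=\{t\in\C:\operatorname{dist}(t,[-1,1])<\theta^2\}.
\]

Next write $u(tb)=\sum_{k\ge0}t^ku_k(b)$ near $t=0$. For $k\ge1$, \eqref{fix} gives
\[
u_k=\sum_{l=2}^q\ \sum_{i_1+\dots+i_l=k}S_l(u_{i_1}\otimes\cdots\otimes u_{i_l})+\sum_{l=0}^q\ \sum_{i_1+\dots+i_l=k-1}S_l'(b)(u_{i_1}\otimes\cdots\otimes u_{i_l}),
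\]
with all indices $i_\nu\ge1$. By Lemma \ref{calc}, $u_k$ is a chain of length $k$. The same lemma shows that the sums $\sigma_k=\sum_{i=1}^k(4K)^{-2i}\|u_i\|_{(i)}$ satisfy
\[
\sigma_k\le2K\big(\sigma_{k-1}^2+(4K)^{-2}\big)\quad\text{whenever }\sigma_{k-1}\le1/2.
\]
Induction gives $\sigma_k\le1/(4K)$, and so $\|u_k\|_{(k)}\le(4K)^{2k}$.

Finally let $\varphi$ map the unit disc conformally onto $O$, with $\varphi(0)=0$ and $\varphi(\rho)=1$ for some $\rho\in(0,1)$. Write $F(\varphi(\zeta)b)=\sum_kh_k(b)\zeta^k$. Cauchy's estimates give $|h_k|\le2$ and
\[
h_k=\sum_{i\le k}\gamma_{ki}\lambda(u_i),\qquad|\gamma_{ki}|\le2^i,
\]
where $\gamma_{ki}$ is the $k$th Taylor coefficient of $\varphi^i$. The function $f=\re\sum_{k\le n}\rho^kh_k$ differs from $F$ by at most $2\rho^{n+1}/(1-\rho)$. By Lemma \ref{calc} it lies in $\cC_n(C_0^n)$ for a suitable $C_0$.
\end{proof}

We close the section with three other sources of chains.

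\begin{exam}\label{cheb}
Let $F(b)=\langle g,E(b)^{-1}g'\rangle$, where $\|g\|,\|g'\|\le1$, and $E(b)$ is affine and self-adjoint with spectrum in $[1,\Lambda]$, $\Lambda>1$. Put $x(t)=(\Lambda+1-2t)/(\Lambda-1)$. Define the polynomial $P$ by $1-tP(t)=T_n(x(t))/T_n(x(0))$, with $T_n$ the Chebyshev polynomial. On $[1,\Lambda]$ we have $|P(t)-1/t|\le2e^{-2n/\sqrt\Lambda}$ and $|P|\le2$. As a polynomial in $x$, $P$ therefore has Chebyshev coefficients at most $4$. The absolute values of the coefficients of $T_k$ sum to at most $3^k$. Since $\|x(E(b))\|\le1$, the functional $F$ is uniformly within $2e^{-2n/\sqrt\Lambda}$ of $\cC_n(2\cdot3^n)$.
\end{exam}

\begin{exam}
Let $f$ be a real functional of $N$ coefficients $\beta_j\in(-\frac12,\frac12)$ in the unit ball of the Barron space of \cite{YX}. Suppose that each frequency of $f$ has at most $q$ nonzero entries. Write $\beta_j=\sum_{l\ge1}2^{-l-1}x_{jl}$ with signs $x_{jl}$. Keeping $L$ digits changes $f$ by at most $2^{-L}$. Since $e^{i\theta x}=\cos\theta+ix\sin\theta$ for $x=\pm1$, the functional $f$ is within $2^{1-L}$ of $\cC_{qL}(1)$ as a function of the digits. This case can also be treated by \cite{KM}.
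\end{exam}

\begin{exam}\label{quantum}
A quantum algorithm with $t$ queries to $x\in\{\pm1\}^N$ alternates fixed unitaries with $\operatorname{diag}(1,x_1,\dots,x_N)\otimes I$. Its acceptance probability therefore belongs to $\cC_{2t}(1)$; see \cite{ABP}.
\end{exam}

\section{Learning of Functionals Based on Operator Chains}

An \emph{observation} of a measurable function $F:U\to[-1,1]$ at $b$ is a random number $Y\in[-1,1]$ with $\E[Y\mid b]=F(b)$. Given $b$, it is independent of all other inputs, observations and random choices. Exact values are a special case.

The \emph{size} of a network is its number of neurons and nonzero weights. We count operations in real arithmetic. A draw from $\mu_j$ or from a uniform distribution costs one operation, and a Hermitian eigenvalue problem of order $k$ costs $O(k^3)$.

The following theorem is the main result. It is proved in Section \ref{proofmain}.

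\begin{thm}\label{main}
There are an absolute constant $C$ and a randomized algorithm with the following property. Let $n,N\ge1$, $B\ge1$ and $\eps,\delta\in(0,\frac12)$, let $\mu$ be any product measure on $U$, and put
\[
\Gamma=(2^nB/\eps)^C,\qquad m=\Gamma\log(2N)\log(1/\delta).
\]
For any measurable $F:U\to[-1,1]$, the algorithm uses at most $m$ observations and, in expectation, at most $Nm$ operations. It returns a ReLU network $\widehat F$ of size at most $\Gamma$ such that, with probability at least $1-\delta$,
\begin{equation}\label{oracle}
\|F-\widehat F\|_\mu\le\inf_{f\in\cC_n(B)}\|F-f\|_\mu+\eps.
\end{equation}
All inputs are drawn before any observation is made. They form independent pairs, and each input has law $\mu$.
\end{thm}

No regularity of $F$ is required. In particular, if a solver produces observations of $\widetilde F$ in place of $F$, the right side of \eqref{oracle} grows by at most $2\|F-\widetilde F\|_\mu$.

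\begin{thm}\label{pde}
Under Assumption \ref{A} there is $C=C(M,q)$ with the following property. For every $N$, every product measure $\mu$ on $U$ and all $\eps,\delta\in(0,\frac12)$, the algorithm uses at most $m=\eps^{-C}\log(2N)\log(1/\delta)$ observations and $Nm$ expected operations. It returns a ReLU network of size at most $\eps^{-C}$, and $\|F-\widehat F\|_\mu\le\eps$ with probability at least $1-\delta$. For the functionals of Example \ref{cheb} the same holds with $C=O(\sqrt\Lambda)$.
\end{thm}

\begin{proof}
Apply Theorem \ref{main} with accuracy $\eps/2$, the least $n\ge1$ with $C_0\rho^n\le\eps/2$, and $B=C_0^n$. In Example \ref{cheb} take $n=\lceil\frac12\sqrt\Lambda\log(4/\eps)\rceil$ and $B=2\cdot3^n$.
\end{proof}

The algorithm needs no information about the equation other than $M$ and $q$, or $\Lambda$. It sees neither the operators $E_l$ nor the solutions $u(b)$, and it finds the relevant coordinates itself. When $U$ comes from truncating an infinite expansion, the truncation level does not enter the size of the network and enters the number of solves only through its logarithm.

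\section{Reducing the Number of Samples or of Layers}

For PDEs, one adjoint solve gives the whole gradient of $F$. With this information the number of samples does not depend on $N$.

\begin{thm}\label{grad}
Let $\mu$ be uniform. Suppose that $F:U\to[-1,1]$ is $C^1$, that $\sum_j|\partial_jF|\le L$ on $U$ with a known $L\ge1$, and that observations include the exact gradient. Then Theorem \ref{main} holds with $\Gamma=(2^nBL/\eps)^C$ and $m=\Gamma\log(1/\delta)$. Under Assumption \ref{A} one can take $L=(q+1)M^{q+1}$.
\end{thm}

Other simplifications are not possible in general. Recall that a \emph{statistical query} of tolerance $\theta$ returns $\E\phi(b,Y)$ up to an arbitrary error of at most $\theta$. Here $|\phi|\le1$, and $Y$ is a single observation at $b\sim\mu$. This is the usual model for methods, such as gradient descent with inexact bounded gradients, that use independent samples only through averages.

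\begin{thm}\label{lower}
Let $\mu$ be uniform, let $k\ge2$ be even, and put $\eps=(4\pi)^{-k}/4$. Consider the functionals that satisfy Assumption \ref{A} with $q=1$ and $M=2$.

\textbf{(i)} For $N=k2^k$, one of them is at distance more than $\eps$ in $L^2(\mu)$ from every sum of at most $2^{k^2/2-k-1}$ continuous ridge functions. The same holds for sums of that many tensor Legendre polynomials.

\textbf{(ii)} Let $N\ge k$ and let the observations take values $\pm1$. An algorithm that learns all these functionals within $\eps$, with probability at least $\frac12$, needs at least $\log_2\binom Nk-1$ observations, even if it chooses the inputs adaptively.

\textbf{(iii)} If the algorithm in (ii) instead uses $m$ statistical queries of tolerance $\theta$, then $m\theta^{-2}+1\ge\frac12\binom Nk$.
\end{thm}

Since $k$ is proportional to $\log(1/\eps)$, the width in (i) is $\exp(\Omega(\log^2(1/\eps)))$, whatever the continuous activation and the weights. So no uniform Barron-type bound holds for this class.

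\section{Proofs of Theorems \ref{main}, \ref{grad} and \ref{lower}}

\subsection{Proof of Theorem \ref{main} and related lemmas}\label{proofmain}

{\bf Main steps of the proof:}

\textbf{(i)} Transfer the problem to polynomials on a complex torus. There, correlation of a residual with a product of two polynomials is described by a Hilbert--Schmidt operator, which can be estimated from pairs of observations.

\textbf{(ii)} Discard all but polynomially many coordinates.

\textbf{(iii)} Build $n$ layers of features, keeping only leading eigenvectors in each layer. Show that a combination of the last features correlates with the residual almost as well as any element of $\cC_n(B)$.

\textbf{(iv)} Iterate greedily and convert the result into a ReLU network.

\medskip
We fix the parameters
\[
D=2^{8n}B,\quad\tau=\Big(\frac{\eps}{30D}\Big)^4,\quad s=\Big\lceil\frac2\tau\Big\rceil+1,\quad r=\Big\lceil\frac{9D^2}\tau\Big\rceil,\quad T=\Big\lceil\frac1\tau\Big\rceil,\quad\Delta=\frac{\tau}{s^2r}.
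\]
A quantity is called \emph{polynomial} if it is at most an absolute power of $2^nB/\eps$.

Let $\TT$ be the unit circle with its uniform probability measure. For a polynomial $p(z)=\sum_\nu p_\nu z^\nu$ on $\C^N$ with coefficients in a Hilbert space, $\|p\|=(\sum_\nu\|p_\nu\|^2)^{1/2}$ is its norm in $L^2(\TT^N)$. A \emph{normalized chain} is a scalar chain $p(z)=A_n(z)\cdots A_1(z)1$ with $\|A_l(z)\|\le1$ whenever $\max_j|z_j|\le1$. The coefficients $A_{lj}$ of such a chain are contractions, and so is the linear part of each $A_l(z)$ on $\TT^N$.

\begin{lem}\label{moments}
A scalar polynomial of degree at most $n$ satisfies $\|p\|_{L^8(\TT^N)}\le2^n\|p\|$ and $\|p\|\le2^n\|p\|_{L^1(\TT^N)}$.
\end{lem}

\begin{proof}
The coefficient of $z^\nu$ in $p^2$ is a sum of at most $\prod_j(\nu_j+1)\le4^n$ products. The Cauchy--Schwarz inequality gives $\|p^2\|\le2^n\|p\|^2$. Applying this also to $p^2$ gives $\|p^4\|\le2^{4n}\|p\|^4$, which is the first claim. The second follows from H\"older's inequality $\|p\|^3\le\|p\|_{L^1}\|p^2\|$.
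\end{proof}

Let $m_{jk}=\int t^k\,d\mu_j(t)$. Put $\chi_{j0}=1$ and $\chi_{jk}(t)=10^{-k}(t^k-m_{jk})$ for $k\ge1$. Define a linear map $\cT$ from polynomials on $\C^N$ to functions on $U$ by
\[
(\cT z^\nu)(b)=\prod_j\chi_{j\nu_j}(b_j).
\]
It plays the role of Wick ordering: each nonconstant factor has mean zero. Let the triples $(b_j,z_j,w_j)\in[-1,1]\times\TT^2$ be independent, with density
\begin{equation}\label{density}
1+2\sum_{k,l\ge0,\ k+l\ge1}\chi_{j,k+l}(b_j)\re(z_j^kw_j^l)
\end{equation}
with respect to the product of $\mu_j$ and the uniform measure on $\TT^2$. This is a probability density, because it integrates to $1$ and differs from $1$ by at most $4((10/9)^2-1)<1$.

A \emph{coupled pair} is obtained by drawing $w$, and then drawing $(b,z)$ and $(b',z')$ independently from the conditional law given $w$.

\begin{lem}\label{coupling}
The vector $b$ has law $\mu$, the vectors $z,w$ are independent and uniform on $\TT^N$, and $\|\cT p\|_\mu\le\|p\|$. For real $R\in L^2(\mu)$, the operator $\HH_Rp=\E[R(b)p(z)\mid w]$ on $L^2(\TT^N)$ has Hilbert--Schmidt norm at most $\|R\|_\mu$. For scalar polynomials $p,g$,
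\begin{align}
\langle\HH_Rp,\HH_Rg\rangle&=\E\big[R(b)R(b')p(z)\overline{g(z')}\big],\label{pair}\\
\big|\E[R\,\cT(gp)]\big|&\le\|g\|\,\|\HH_Rp\|.\label{hankel}
\end{align}
Inequality \eqref{hankel} also holds if $p$ takes values in a Hilbert space and $g$ in its dual.
\end{lem}

\begin{proof}
Integrating \eqref{density} over $b_j$, or over $(z_j,w_j)$, gives $1$. This proves the claims about the laws. Integrating it against $z_j^kw_j^l$ over $\TT^2$ gives $\chi_{j,k+l}(b_j)$. Hence
\begin{equation}\label{product}
\E[g(w)p(z)\mid b]=\cT(gp)(b).
\end{equation}
With $g=1$, Jensen's inequality gives $\|\cT p\|_\mu\le\|p\|$.

Since $z$ and $w$ are independent, $\HH_R$ is the integral operator with kernel $\E[R(b)\mid z,w]$. The $L^2$ norm of this kernel is at most $\|R\|_\mu$. Identity \eqref{pair} follows from conditional independence given $w$. Finally, \eqref{product} gives $\E[R\,\cT(gp)]=\E[g(w)\HH_Rp(w)]$, in the vector-valued case as well. This implies \eqref{hankel}.
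\end{proof}

Both $\cT$ and its inverse are averages of affine substitutions. Products of vectors below are coordinatewise.

\begin{lem}\label{subst}
\textbf{(i)} There is a random $(\xi,\eta)\in\TT^N\times\TT^N$, called a mask, such that every scalar polynomial $p$ satisfies $\cT p(b)=\E\,p(\xi+\eta b)$ for all $b\in U$. If $b\sim\mu$ is independent of the mask, then
\[
\E|p(\xi+\eta b)|^2\le\|p(2\,\cdot)\|^2.
\]
\textbf{(ii)} Every $f\in\cC_n(B)$ equals $2^{7n}B\,\E\re\cT p$ for a random normalized chain $p$.
\end{lem}

\begin{proof}
Let $\alpha_k,\beta_k$ be real with $|\alpha_k|,|\beta_k|\le5^{-k}$. Then $1+2\sum_{k\ge1}(\alpha_k\re\xi^k+\beta_k\re\eta^k)$ is a probability density on $\TT^2$. Its mixed moments $\E\xi^k\eta^l$ with $k,l\ge1$ vanish, so
\[
\E(x\xi+y\eta)^k=\alpha_kx^k+\beta_ky^k,\qquad k\ge1.
\]
We use such densities independently in each coordinate.

(i) Take $\alpha_k=-10^{-k}m_{jk}$ and $\beta_k=10^{-k}$. Then $\E(\xi_j+\eta_jt)^k=\chi_{jk}(t)$, which proves the identity. The variable $X=\xi_j+\eta_jb_j$ satisfies $|X|\le2$ and $\E X^k=0$ for $k\ge1$. For a polynomial $p$ in one variable, let $P$ be the harmonic polynomial that equals $|p|^2$ on the circle of radius $2$. By subharmonicity,
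\[
\E|p(X)|^2\le\E P(X)=P(0)=\int_\TT|p(2z)|^2.
\]
Apply this inequality to one coordinate after another.

(ii) Take $\alpha_k=5^{-k}m_{jk}$ and $\beta_k=5^{-k}$, and put $y=5\xi+50\eta z$. For fixed $z$ we have $\E y_j^k=m_{jk}+10^kz_j^k$ for $k\ge1$. Hence $\cT\E y^\nu=b^\nu$ for all $\nu$.

Write $f=\gamma\re A_n\cdots A_11$, with factors that are contractions on $U$ and $0\le\gamma\le(128/111)^nB$. The constant and linear parts of $A_l$ are contractions on $U$. Splitting $y$ into real and imaginary parts gives $\|A_l(y)\|\le1+2\cdot55=111$ when $\max_j|z_j|\le1$. Thus $p(z)=\gamma B^{-1}2^{-7n}A_n(y)\cdots A_1(y)1$ is a normalized chain with the required average.
\end{proof}

The algorithm does not need the moments $m_{jk}$. In \eqref{density} and in the mask density, replace $m_{jk}$ by $\tilde b^k$ with an auxiliary $\tilde b\sim\mu_j$, and sum the geometric series. This gives explicit densities bounded by $2$ with the correct marginals. Rejection sampling then costs $O(1)$ expected operations per coordinate.

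We now select coordinates. The argument is in the spirit of \cite{DFKO}. Let $F=\sum_SF_S$ be the Hoeffding decomposition (Theorem \ref{hoeff}), and put
\[
I_j=\sum_{S\ni j}2^{-|S|}\|F_S\|_\mu^2.
\]
Let $p_J$ denote $p$ with the variables outside $J$ set to zero.

\begin{lem}\label{select}
From $\lceil32\tau^{-2}\log(20N)\rceil$ pairs of observations one can compute a set $J$ with $|J|<s$ such that, with probability at least $0.9$,
\begin{equation}\label{goodJ}
I_j\le\tau\quad\text{for all }j\notin J.
\end{equation}
If \eqref{goodJ} holds, every normalized chain $p$ satisfies $|\E[F\,\cT(p-p_J)]|\le8^n\sqrt\tau$.
\end{lem}

\begin{proof}
Draw uniform signs $\sigma_j$, and let $S_+=\{j:\sigma_j=1\}$. Draw $b\sim\mu$, and obtain $b'$ by redrawing the coordinates outside $S_+$. Observations at $b$ and $b'$ satisfy $\E[YY'\mid\sigma]=\sum_{S\subset S_+}\|F_S\|_\mu^2$. Hence $\E[\sigma_jYY']=I_j$. By Hoeffding's inequality, with probability at least $0.9$ all the empirical means $\widehat I_j$ are within $\tau/4$ of $I_j$.

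Let $J=\{j:\widehat I_j\ge\tau/2\}$, and replace it by the empty set if it has more than $2/\tau$ elements. Since $\sum_jI_j\le1/2$, no replacement occurs on the event above, and \eqref{goodJ} holds.

For $z,\omega\in\TT^N$, the product rule gives $|\sum_j\omega_j\partial_jp(z)|\le n$. So $\sum_j|\partial_jp(z)|\le n$, and Lemma \ref{moments} gives $\sum_j\|\partial_jp\|\le n2^n$. Write $p-p_J=\sum_{j\notin J}p^{(j)}$, where $p^{(j)}$ collects the monomials whose first variable outside $J$ is $z_j$. Then $\|p^{(j)}\|\le\|\partial_jp\|$. The Hoeffding components of $\cT p^{(j)}$ vanish unless $j\in S$ and $|S|\le n$. Therefore
\[
|\E[F\,\cT(p-p_J)]|\le\sum_{j\notin J}\sqrt{2^nI_j}\,\|\partial_jp\|\le n2^{3n/2}\sqrt\tau\le8^n\sqrt\tau.\qedhere
\]
\end{proof}

{\bf One round of the algorithm.}
The input is a polynomial $h$ in the variables $z_j$, $j\in J$, with degree at most $n$ and $\|h\|\le2D$. The residual is $R=F-\re\cT h$, so $\|R\|_\mu\le3D$. An observation $Y$ at $b$ and a fresh mask give the unbiased estimate
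\[
\widehat R=Y-\re h(\xi+\eta b)
\]
of $R(b)$. Put $z_0=1$ and $J_0=J\cup\{0\}$. Start with the single feature $P_{0,1}=1$. For $l=1,\dots,n$, do the following.

\textbf{(a)} The candidates are the polynomials $z_jP_{l-1,a}$ with $j\in J_0$. There are at most $sr$ of them. For a complex coefficient vector $c$ define
\[
p_c=\sum_{j,a}c_{ja}z_jP_{l-1,a},\qquad G(c)=\|p_c\|^2+\frac{|c|^2}s,\qquad Q(c)=\|\HH_Rp_c\|^2.
\]

\textbf{(b)} Take a fresh batch of coupled pairs. For candidates $\phi,\phi'$, average $\phi(z)\overline{\phi'(z)}$ over the batch and add $I/s$ to the resulting matrix. This gives a form $\widehat G$. Average $\widehat R\widehat R'\phi(z)\overline{\phi'(z')}$ and take the Hermitian part. This gives a form $\widehat Q$. By Lemma \ref{coupling}, these are unbiased estimates of $G$ and $Q$.

\textbf{(c)} Compute a $\widehat G$-orthonormal basis $c_1,c_2,\dots$ that diagonalizes $\widehat Q$, with eigenvalues in decreasing order. Keep $P_{l,a}=p_{c_a}$ for $a\le r$, or all of them if there are fewer than $r$.

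After layer $n$, use one more batch to estimate $v_a=\E[R\,\cT P_{n,a}]$ by the average $\hat v_a$ of $\widehat RP_{n,a}(z)$. The output is
\[
\psi=\frac D{|\hat v|}\sum_a\overline{\hat v_a}\,P_{n,a},
\]
with $\psi=0$ if $\hat v=0$. We call the round \emph{accurate} if every average is within $\Delta$ of its mean.

\begin{prop}\label{round}
If \eqref{goodJ} holds and the round is accurate, then $\|\psi\|\le2D$ and
\[
\langle R,f-\re\cT\psi\rangle_\mu\le D^2\sqrt\tau\quad\text{for all }f\in\cC_n(B).
\]
\end{prop}

\begin{proof}
Consider layer $l$. Accuracy gives
\[
|\widehat G(c)-G(c)|,\ |\widehat Q(c)-Q(c)|\le sr\Delta|c|^2\le\tau G(c).
\]
In particular $\widehat G\le\frac43G$ and $G\le2\widehat G$, so
\begin{equation}\label{gram}
\Big\|\sum_a\alpha_aP_{l,a}\Big\|^2\le2|\alpha|^2.
\end{equation}
Suppose that some eigenvectors are discarded. By \eqref{gram} and the Hilbert--Schmidt bound,
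\[
\sum_{a\le r}\widehat Q(c_a)\le\sum_{a\le r}\|\HH_RP_{l,a}\|^2+2r\tau\le18D^2+2r\tau\le4r\tau.
\]
So the discarded eigenvalues are at most $4\tau$, and
\begin{equation}\label{discard}
Q(c)\le6\tau\widehat G(c)\quad\text{on the span of the discarded eigenvectors}.
\end{equation}
These inequalities between Hermitian forms remain valid for coefficients in a Hilbert space, by summing over an orthonormal basis.

Let $p$ be a normalized chain, and write $p_J=A_n(z)\cdots A_1(z)1$ with $A_l(z)=\sum_{j\in J_0}z_jA_{lj}$. We construct $H_l$-valued polynomials $u_l$ and $d_l$ such that $u_0=1$ and
\begin{equation}\label{track}
A_lu_{l-1}=u_l+d_l,\quad u_l=\sum_aP_{l,a}\alpha_{l,a},\quad|\alpha_l|\le2^l,\quad\|\HH_Rd_l\|\le2^l\sqrt{6\tau}.
\end{equation}
Here $\alpha_{l,a}\in H_l$ and $|\alpha_l|^2=\sum_a\|\alpha_{l,a}\|^2$. Given $u_{l-1}$, we have $A_lu_{l-1}=p_c$ with $c_{ja}=A_{lj}\alpha_{l-1,a}$. Since $A_l(z)$ and the $A_{lj}$ are contractions and $|J_0|\le s$, \eqref{gram} gives
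\[
G(c)\le\|u_{l-1}\|^2+|\alpha_{l-1}|^2\le3|\alpha_{l-1}|^2.
\]
Hence $\widehat G(c)\le4^l$. Expand $c$ in the basis $(c_a)$. Let $u_l$ come from the retained terms and $d_l$ from the others. Then \eqref{track} follows from $\widehat G$-orthonormality and \eqref{discard}.

Telescoping gives
\[
p_J=u_n+\sum_{l=1}^n(A_n\cdots A_{l+1})\,d_l.
\]
Each $A_n\cdots A_{l+1}$ is an $H_l^*$-valued polynomial of norm at most $1$. By \eqref{hankel} and \eqref{track},
\[
|\E[R\,\cT p_J]|\le2^n|v|+5\cdot2^n\sqrt\tau.
\]
The function $\cT(p-p_J)$ is orthogonal to all functions of $(b_j)_{j\in J}$, including $\re\cT h$. Lemma \ref{select} therefore gives $|\E[R\,\cT p]|\le2^n|v|+3\cdot8^n\sqrt\tau$. By Lemma \ref{subst}(ii),
\[
\langle R,f\rangle_\mu\le D|v|+3\cdot4^nD\sqrt\tau.
\]
On the other hand $|\hat v-v|\le\sqrt r\Delta\le\sqrt\tau$, so $\langle R,\re\cT\psi\rangle_\mu\ge D(|v|-2\sqrt\tau)$. Subtract, and use $3\cdot4^n+2\le D$. The bound on $\|\psi\|$ follows from \eqref{gram}.
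\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Compute $J$ by Lemma \ref{select} and set $h_0=0$. For $t=1,\dots,T$, run a round with input $h_{t-1}$, call its output $\psi_t$, and put
\[
h_t=(1-1/t)h_{t-1}+\psi_t/t.
\]

\emph{Accuracy.} Condition on the earlier batches, and suppose that their averages were all accurate. By \eqref{gram}, the current candidates have norm at most $\sqrt2$ and the current $h$ has norm at most $2D$. Lemma \ref{subst}(i) applied to $h^4$, followed by Lemma \ref{moments}, shows that $h(\xi+\eta b)$ has $L^8$ norm at most $4^n\|h\|$. Thus every averaged variable is a product of at most four factors, each with $L^8$ norm at most $D^2$. Its variance is at most $D^{16}$.

There are at most $Z=3Tn(sr)^2$ averages in total. Take batches of size $\lceil10ZD^{16}\Delta^{-2}\rceil$. By Chebyshev's inequality and a union bound over the first inaccurate batch, all rounds are accurate with probability at least $0.9$.

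\emph{Convergence.} Assume this event and \eqref{goodJ}. Fix $f\in\cC_n(B)$. Let $f_t=\re\cT h_t$, $R_t=F-f_t$ and $e_t=\|R_t\|_\mu^2-\|F-f\|_\mu^2$. Expanding a square gives $2\langle R_{t-1},f-f_{t-1}\rangle_\mu\ge e_{t-1}$. By Proposition \ref{round},
\begin{align*}
e_t&\le e_{t-1}-\frac2t\langle R_{t-1},\re\cT\psi_t-f_{t-1}\rangle_\mu+\frac{16D^2}{t^2}\\
&\le\Big(1-\frac1t\Big)e_{t-1}+\frac{2D^2\sqrt\tau}t+\frac{16D^2}{t^2}.
\end{align*}
Multiply by $t$ and sum. Since $\sum_{t\le T}1/t\le2\sqrt T$, we get $e_T\le34D^2\sqrt\tau\le(\eps/5)^2$. Hence $\|F-f_T\|_\mu\le\|F-f\|_\mu+\eps/5$.

\emph{The network.} Draw $m_0=\lceil250D^3\eps^{-2}\rceil$ new masks and put
\[
\tilde f(b)=\frac1{m_0}\sum_{i=1}^{m_0}\re h_T(\xi^i+\eta^ib).
\]
By Lemma \ref{subst}(i), $\E\|\tilde f-f_T\|_\mu^2\le4^{n+1}D^2/m_0\le D^3/m_0$. So $\|\tilde f-f_T\|_\mu\le\eps/5$ with probability at least $0.9$.

The function $\tilde f$ is the average of the $m_0T$ functions $\re\psi_t(\xi^i+\eta^ib)$. For each of them, the vectors $y_l=(P_{l,a}(\xi^i+\eta^ib))_a$ have dimension at most $r$ and satisfy
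\[
y_0=1,\qquad y_l=K_{l0}y_{l-1}+\sum_{j\in J}K_{lj}(b_jy_{l-1})
\]
with explicit matrices $K_{lj}$. We always have $\widehat G\ge I/s$, so $|c_a|^2\le s$. It follows that $\sum_{j\in J_0}\|K_{lj}\|\le K:=2s\sqrt{rs}$ and $|y_l|\le K^l$.

Use Theorem \ref{mult} on real and imaginary parts to compute each vector $b_jy$, for $|y|\le2K^n$, within $\theta=\eps/(5DnK^n)$. The error in $y_l$ is then at most $lK^l\theta$. The output coefficients have Euclidean norm at most $D$, so the error in $\tilde f$ is at most $\eps/5$. Each real product needs size $O(\log(rK^n/\theta))$, and the whole network has polynomial size. Clip its output to $[-1,1]$, which does not increase the error. With probability at least $0.7$, the result satisfies \eqref{oracle} with $3\eps/5$ in place of $\eps$.

\emph{Confidence and cost.} Repeat the construction $\lceil\log(2/\delta)\rceil$ times. With probability at least $1-\delta/2$, some run succeeds. For any network $\widehat F$, the risk $\E(Y-\widehat F(b))^2$ equals $\|F-\widehat F\|_\mu^2$ plus a constant. By Hoeffding's inequality, $O(\eps^{-4}\log(1/\delta))$ further independent observations estimate the risks of all runs within $\eps^2/50$, with probability at least $1-\delta/2$. The run with the least estimated risk then satisfies \eqref{oracle}.

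The sampling laws depend neither on $J$ nor on the observations, so all inputs can be drawn in advance. Sampling and the selection of $J$ cost $O(N)$ expected operations per pair. All other steps use only the coordinates in $J$ and evaluate the features by their recursion. They consist of polynomially many operations on matrices of polynomial order. This proves the stated bounds.
\end{proof}

\subsection{Proof of Theorem \ref{grad}}

Only the selection of $J$ changes. The random vector $X=(|\partial_jF(b)|^2)_j$ has $\ell^1$ norm, and hence $\ell^2$ norm, at most $L^2$. Let $\widehat X$ be the mean of $\lceil40L^4\tau^{-2}\rceil$ independent copies. By Chebyshev's inequality, $|\widehat X-\E X|\le\tau/2$ with probability at least $0.9$.

The set $J=\{j:\widehat X_j>\tau/2\}$ has at most $2L^2/\tau$ elements. On the event above, the Poincar\'e inequality on $[-1,1]$ gives, for $j\notin J$,
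\[
I_j\le\sum_{S\ni j}\|F_S\|_\mu^2\le\frac4{\pi^2}\E X_j\le\tau.
\]
This is \eqref{goodJ}. The rest of the proof applies with $s=\lceil2L^2/\tau\rceil+1$.

Under Assumption \ref{A}, $u$ is $C^1$ by the implicit function theorem. Differentiating the equation in a direction $\omega\in U$ gives $\|\partial_\omega u\|\le M\sum_{l\le q}M^{l+1}$. Applying $\lambda$ and maximizing over $\omega$ gives the value of $L$.\qed

\subsection{Proof of Theorem \ref{lower}}

Let $f=A_k\cdots A_11$ be a scalar chain of real matrices that are contractions on $U$. The system
\[
u_0=1,\qquad u_l-\tfrac12A_l(b)u_{l-1}=0\quad(1\le l\le k)
\]
satisfies Assumption \ref{A} with $q=1$ and $M=2$. With $\lambda(u)=u_k/2$, its output is $2^{-k-1}f$.

\textbf{(i)} We use the forrelation polynomial \cite{AA} and a rank argument with partial derivatives, as in \cite{NW}. Let $\ell=2^k$, and index the variables as $b_{l,i}$ with $1\le l\le k$ and $i\in\mathbb F_2^k$. Put $D_l=\operatorname{diag}(b_{l,i})_i$ and $\mathsf W=\ell^{-1/2}((-1)^{i\cdot i'})_{i,i'}$. Let
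\[
f=\ell^{-1}\mathbf 1^\top D_k\mathsf WD_{k-1}\cdots\mathsf WD_1\mathbf 1,\qquad F=2^{-k-1}f.
\]
The coefficient of $b_{1,i_1}\cdots b_{k,i_k}$ in $f$ is $\ell^{-(k+1)/2}(-1)^{\sum_{l<k}i_l\cdot i_{l+1}}$. These $\ell^k$ monomials are multiples of tensor Legendre polynomials. Omitting half of them leaves a squared error of at least $24^{-k}/8>\eps^2$ for $F$. This proves the claim about Legendre sums.

Arrange the coefficients in a matrix $X$, with rows indexed by $(i_1,i_3,\dots)$ and columns by $(i_2,i_4,\dots)$. The map
\[
(i_1,i_3,\dots,i_{k-1})\mapsto(i_1+i_3,\dots,i_{k-3}+i_{k-1},i_{k-1})
\]
is bijective, so the rows are orthogonal. Thus $\|X\|_{\rm HS}^2=\ell^{-1}$ and $\|X\|_{\rm op}^2=\ell^{-1-k/2}$.

The uniform density on $[-1,1]$ is the average of the densities $\cos^2(\pi t/2)$ and $\sin^2(\pi t/2)$. Generate each coordinate by first choosing one of the two, and call the coordinate free if the first is chosen. Condition on these choices and on the values of the other coordinates, and write $\E'$ for the conditional expectation. For a free coordinate, $\sigma(t)=\pi\tan(\pi t/2)$ has mean $0$ and variance $\pi^2$. Integration by parts gives $\E'[g\sigma]=\E'g'$ for smooth $g$.

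For a function $g$ on $U$, let $X'(g)$ be the matrix with entries $\E'[g\prod_l\sigma(b_{l,i_l})]$, restricted to tuples of free coordinates. Bessel's inequality gives $\|X'(g)\|_{\rm HS}^2\le\pi^{2k}\E'g^2$. The matrix $X'(f)$ is the corresponding submatrix of $X$, and each entry of $X$ appears in it with probability $2^{-k}$.

For a smooth ridge function $g=\phi(\omega\cdot b)$, the entries are $\E'[\phi^{(k)}(\omega\cdot b)]\prod_l\omega_{l,i_l}$. So $X'(g)$ has rank at most one. By uniform approximation the same is true for continuous $\phi$. If $g$ is a sum of $m$ ridge functions, the Eckart--Young theorem gives
\[
\pi^{2k}\|f-g\|_\mu^2\ge\E\|X'(f)\|_{\rm HS}^2-m\|X\|_{\rm op}^2=\ell^{-1}\big(2^{-k}-m\ell^{-k/2}\big).
\]
For $m\le2^{k^2/2-k-1}$, the distance from $F$ to such sums is therefore at least $(4\pi)^{-k}/\sqrt8>\eps$.

\textbf{(ii)} The $\binom Nk$ outputs $F^S=2^{-k-1}\prod_{j\in S}b_j$ with $|S|=k$ are orthogonal and have norm greater than $2\eps$. So any function is within $\eps$ of at most one of them. Choose $S$ uniformly and fix the internal randomness of the algorithm. With $m$ binary observations it has at most $2^m$ possible outputs. Its success probability is thus at most $2^m/\binom Nk$.

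\textbf{(iii)} This is the orthogonality argument of \cite{Blum}. Write a query as $\phi_0(b)+Y\phi_1(b)$ with $|\phi_1|\le1$. Answer it by $\E\phi_0$ whenever that is admissible. By Bessel's inequality, this answer is admissible for all but at most $\theta^{-2}$ sets $S$. For fixed internal randomness, the algorithm therefore returns the same function for all but $m\theta^{-2}$ sets. Its success probability is at most $(m\theta^{-2}+1)/\binom Nk$.\qed

\section{Applications of the Theorems to Solving PDEs and to Learning Functionals}\label{apps}

\subsection{Solution functionals of PDEs}

In each example the data are affine in $b$, and the stated bounds hold for all $b\in U$. The bounds may be arbitrarily large. Continuity of $u(b)$ follows from uniqueness and the implicit function theorem.

\textbf{(i) Diffusion.} In \eqref{PDE}, let $\Omega$ be any bounded open set in any dimension, and let $1\le a\le\Lambda$. Give $V=H_0^1(\Omega)$ the norm $\|\nabla u\|_{L^2}$, and let $g$ and $\lambda$ be fixed elements of the unit ball of $V^*$. Then Example \ref{cheb} applies. The number of solves is $\eps^{-O(\sqrt\Lambda)}\log(2N)\log(1/\delta)$, with an absolute implied constant. It does not depend on the spatial dimension, the domain or the shapes of the $\Phi_j$.

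\textbf{(ii) Point values of a semilinear equation.} Let $\Omega=(0,1)^d$ with $d\le3$, and consider
\[
-\Delta u+cu+u^3=g\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\]
where $0\le c\le M_0$ and $\|g\|_{L^2}\le M_0$. Take $V=H^2\cap H_0^1$ and $W=L^2$. Point evaluations $\delta_x$ are uniformly bounded on $V$, so the $\delta_x^{\otimes3}$ are uniformly bounded on $V^{\otimes3}$. Hence the cubic term is bounded from $V^{\otimes3}$ to $L^2$.

Monotonicity gives a unique solution that is bounded in $H_0^1\subset L^6$. Elliptic regularity on the convex domain then bounds $u$ in $V$, and also bounds the inverse of $-\Delta+c+3u^2$. So Assumption \ref{A} holds with $M=M(M_0)$, and Theorem \ref{pde} applies to a fixed multiple of $u(x_0)$. This is an instance of the point-value problem proposed in \cite{YX}.

\textbf{(iii) Navier--Stokes equations.} On the two-dimensional torus and a time interval $(0,t_*)$, consider
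\[
\partial_tu-\nu\Delta u+\mathbb P(u\cdot\nabla u+cu)=\mathbb Pg,\qquad u(0)=u^0,
\]
where $\mathbb P$ is the Leray projection and $\nu>0$ is fixed. Suppose that $c$ is bounded in $L^\infty$, $g$ in $L^2_tL^2_x$, and the divergence-free field $u^0$ in $H^1$. Use the spaces of divergence-free fields
\[
V=L^2_tH^2_x\cap H^1_tL^2_x,\qquad W=L^2_tL^2_x\times H^1.
\]
The standard energy estimates \cite{Temam}, in which $cu$ is a bounded lower-order term, give a unique solution with a uniform bound in $V$. The inequality $\|u\cdot\nabla y+y\cdot\nabla u\|_{L^2}\le C\|u\|_{H^2}\|y\|_{H^1}$ and Gronwall's lemma bound the inverse of the linearization.

It remains to check the tensor bound. After even reflection in time, the squared norm of $V$ is equivalent to a sum of squared Fourier coefficients with weight $\varpi(\zeta)=1+j^2+|k|^4$, where $\zeta=(j,k)\in\mathbb Z\times\mathbb Z^2$. By the Cauchy--Schwarz inequality, the squared norm of $u\otimes u'\mapsto u\cdot\nabla u'$ from $V\otimes V$ to $L^2_tL^2_x$ is at most a constant times
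\[
\sup_\zeta\sum_{\zeta_1+\zeta_2=\zeta}\frac{|k_2|^2}{\varpi(\zeta_1)\varpi(\zeta_2)}\le\sum_\zeta\varpi(\zeta)^{-3/2}<\infty.
\]
Here we used $|k|^2\le\varpi^{1/2}$ and H\"older's inequality with exponents $3/2$ and $3$. So Assumption \ref{A} holds with $q=2$.

\subsection{Many outputs and quantum query algorithms}

The sampling design does not depend on the functional, so the same solves can be used for several outputs. Replacing $\delta$ by $\delta/Q$, we can train networks for $Q$ outputs, such as the values in (ii) at $Q$ grid points, from $\eps^{-C}\log(2N)\log(Q/\delta)$ solves in total.

By Example \ref{quantum}, the acceptance probability of a $t$-query quantum algorithm can be learned classically from correlated pairs, under any product measure, with $2^{O(t)}\eps^{-O(1)}N\log(2N)$ expected operations. This is polynomial for $t=O(\log N)$ and inverse polynomial $\eps$. The sample bound of \cite{ADEP}, which uses only independent uniform inputs, is quasi-polynomial in that range. Theorem \ref{main} thus extends the learnability of decision trees of logarithmic depth \cite{KM} to their quantum counterparts.

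\section{Conclusions and discussion}

For the equations in Assumption \ref{A} with independent inputs, a network for a scalar output can be trained in polynomial time from a black-box solver. Neither decay of the inputs nor membership in a Barron space is needed. The method differs from that of \cite{YX} in using a deep network and correlated pairs of samples. Theorem \ref{lower} shows that two layers do not suffice for this class, and that single samples do not suffice in the statistical query model.

The result has several limitations. The exponents in our proof are far too large for direct use, and we have not tried to optimize them. The error is measured in $L^2(\mu)$, which is weaker than the norm used in \cite{YX}. The nonlinear terms must be bounded on Hilbert tensor products, which is stronger than boundedness as multilinear maps. The lower bounds are proved for matrix equations, and a particular PDE may be easier. It remains open to find the best exponents and to remove the tensor condition.

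\appendix
\section{Theorems on Product Spaces and ReLU Networks}

The proofs use the following two known results.

\begin{thm}[Hoeffding decomposition; see {\cite[Chapter 8]{OD}}]\label{hoeff}
For a product probability measure $\mu$, the space $L^2(\mu)$ is the orthogonal sum of subspaces indexed by $S\subset\{1,\dots,N\}$. The subspace for $S$ consists of the functions of $(b_j)_{j\in S}$ that have mean zero in each of these variables. The components $F_S$ of $F$ satisfy $\E[F\mid(b_j)_{j\in S'}]=\sum_{S\subset S'}F_S$.
\end{thm}

\begin{thm}[{\cite[Proposition 3]{Yar}}, after rescaling]\label{mult}
For $K\ge1$ and $0<\theta<1$ there is an explicit ReLU network of size $O(\log(2K/\theta))$ that approximates $(x,y)\mapsto xy$ within $\theta$ on $[-K,K]^2$.
\end{thm}

\end{document}
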